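# GAUSSIAN MINIMUM-VARIANCE POLICY OPTIMIZATION CAN FOLLOW ANY LEARNING CURVE WITH BATCHES LINEAR IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimizing the variance of an Importance Sampling (IS) estimator of the return improves the expectation of a monotone transformation of the return. The PO²PE algorithm is built on this principle. We establish two limits of the principle for Gaussian hyperpolicies with fixed covariance. First, we run PO²PE with one inner iteration and exact minimization of its sample objective, and let the batch size $n$ and the number of parameters $d$ grow in any fixed proportion. For every continuous curve and every accuracy, there is an environment in which the expected return follows that curve with probability tending to one. In particular, the algorithm can descend from an almost optimal hyperpolicy to an almost worst one. Only one parameter affects the return, and the number of iterations does not grow with $n$ or $d$. Such a descent is impossible when $n/d\to\infty$. For reward-weighted regression, it is already impossible when $n/\sqrt d\to\infty$. Second, with exact expectations, minimizing the absolute central moment of order $\alpha>1$ guarantees improvement only for $\alpha=2$. Every other order can also follow any continuous curve.

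## 1 INTRODUCTION

In Policy Optimization (PO), IS can be used to evaluate a policy and also to choose the policy that collects the data (Hanna et al., 2017). Metelli, Meta and Restelli (2023), henceforth MMR, observed that the second use is itself a way to optimize. Let $h$ be an increasing transformation of the return $R$. If a behavioral policy lowers the non-central $\alpha$-moment of the IS estimator of $\mathbb E[h(R)]$, then it raises $\mathbb E[h(R)^\alpha]$. This extends a result of Ghosh et al. (2020) for $\alpha=1$, where the update is Reward-Weighted Regression (RWR, Dayan & Hinton, 1997; Peters & Schaal, 2007). MMR derive the algorithm PO²PE from this fact and report that it tolerates small batches.

Two gaps separate this guarantee from its intended scope. It concerns exact expectations, and MMR leave sample-based convergence to future work. It also concerns a surrogate, although their conclusions attribute it to the absolute central moment, which measures the evaluation error.

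Earlier work does not close these gaps. Jourdain & Lelong (2009) prove consistency of empirical variance minimization over Gaussian shifts in fixed dimension. Beh et al. (2025a;b) study the sample sizes required by cross-entropy schemes in high dimension. These works concern the quality of estimation. Nota & Thomas (2020) show that a common policy update is not a gradient and can approach a worst policy, but there the cause is the treatment of discounting.

We ask: *how much of the improvement guarantee survives on the other side of each gap?* In the worst case none of it does, since the learning curve can be prescribed arbitrarily. Statements of this form go back at least to Greenbaum et al. (1996), for GMRES.

**Outline of the Contributions** After the preliminaries (Section 2), we give a condition under which an update rule can follow any learning curve (Section 3). We verify it for every central moment of order $\alpha>1$ except the variance (Section 4). We then compute the high-dimensional limit of the PO²PE step, verify the condition for every ratio $d/n$, and show that the linear scale is critical (Section 5). Appendix A contains all proofs.

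## 2 PRELIMINARIES

**Policy Optimization** We work in the parameter-based setting. An *environment* assigns to each policy parameter $x\in\mathbb R^d$ the law $\nu_x$ of a return $R\in[0,1]$. The hyperpolicy draws $x=\theta+Z$ with $Z\sim\mathcal N(0,I_d)$. Throughout, $\alpha\in(1,\infty)$ and a strictly increasing $h:[0,\infty)\to[0,\infty)$ are fixed and arbitrary. We write
$$a=\alpha-1,\qquad Y=h(R)^\alpha,\qquad \bar Y=h(1)^\alpha,\qquad J(\theta)=\mathbb E_\theta[R],\qquad U(\theta)=\mathbb E_\theta[Y].$$

An environment is *scalar* if its returns lie in a finite subset of $(0,1)$ and $\nu_x$ is a smooth periodic function of the first coordinate $x^{(1)}$ alone. It is then defined for all $d$ at once. It is realized by a two-step MDP in which the policy plays the action $x^{(1)}$ and moves to a random state that pays the return.

**Update Rules** A step from $\theta$ to $\theta+\Delta$ has likelihood ratio $L_\Delta(Z)=e^{\Delta\cdot Z-|\Delta|^2/2}$. The *central-moment update* (MMR, Equation 4) minimizes
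$$M(\Delta)=\mathbb E_\theta\Big[L_\Delta\,\big|h(R)/L_\Delta-\mu\big|^\alpha\Big],\qquad \mu=\mathbb E_\theta[h(R)].\tag{1}$$
The *PO²PE update* draws $n$ fresh independent pairs $(Z_l,Y_l)$ and minimizes
$$\frac1n\sum_{l=1}^n Y_l\,L_\Delta(Z_l)^{-a}+\lambda_n\,e^{(a^2+a/2)|\Delta|^2}.\tag{2}$$
With $\lambda_n=\bar Y\sqrt{2\log(1/\delta)/n}$, this is the objective of Theorem 6.1 of MMR for one inner iteration, the choice made in their main experiments. We allow any $\lambda_n\ge0$.

The *RWR update* with the same weights is $\Delta=\sum_lY_lZ_l/\sum_lY_l$. Both sample-based updates take $\Delta=0$ if all $Y_l$ vanish.

**Learning Curves** Let $\varphi:[0,1]\to[0,1]$ be continuous. Iterates started at $\theta_0=0$ *trace $\varphi$ within $\eta$ in $K$ steps* if
$$\max_{0\le k\le K}|J(\theta_k)-\varphi(k/K)|\le\eta .$$

Take $\varphi(t)=1-t$. By Markov's inequality, the return is at least $2/3$ at the start, and at most $1/3$ at the end, each with probability at least $1-3\eta$. So for small $\eta$, tracing this curve lowers the expectation of any given strictly increasing function of the return.

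## 3 LOCAL UTILITIES

In a slowly varying environment, each of our updates ascends an expected utility. However, the utility may depend on the current law of the return, as in Machina (1982). This section identifies when that dependence allows arbitrary learning curves.

Fix a finite set $\mathcal R$ of returns. Let $\mathcal U$ be a relatively open set of fully supported laws on $\mathcal R$, and write $\langle f,\nu\rangle=\sum_r f(r)\nu(r)$.

**Definition 3.1.** *A utility field is a smooth map $\mathcal U\ni\nu\mapsto u_\nu\in\mathbb R^{\mathcal R}$.*

*(i) It **drives** a one-dimensional update rule if the following holds for every smooth periodic $\nu:\mathbb R\to\mathcal U$. In the environment $x\mapsto\nu(\varepsilon x)$, every step from $\theta$ satisfies, uniformly in $\theta$ as $\varepsilon\downarrow0$,*
$$\Delta=\varepsilon\,\langle u_{\nu(s)},\nu'(s)\rangle+O(\varepsilon^2),\qquad s=\varepsilon\theta .$$

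*(ii) It is **twisted** if, at every $\nu$, the function $u_\nu$ is non-constant and there are zero-sum vectors $\xi,\zeta$ with*
$$\langle u_\nu,\xi\rangle=\langle u_\nu,\zeta\rangle=0,\qquad \langle D_\xi u_\nu,\zeta\rangle\ne\langle D_\zeta u_\nu,\xi\rangle .$$

Here $D_\xi$ is the derivative with respect to $\nu$ in direction $\xi$. Multiplying a field by a smooth positive function of $\nu$ preserves twist.

**Theorem 3.2.** *Let $\eta\in(0,1/4)$ and $\mathcal R=\{\eta\}\cup\mathcal R_+$, with $\mathcal R_+\subset(1-\eta,1)$ finite and non-empty. Suppose that $\mathcal U$ contains the laws*
$$\nu^q=(1-q)\,\delta_\eta+q\,\mathrm{Uni}(\mathcal R_+),\qquad q\in[\eta,1-\eta],$$
*and that an update rule is driven by a twisted field on $\mathcal U$. Then, for every continuous $\varphi:[0,1]\to[0,1]$, there is a smooth periodic $\nu:\mathbb R\to\mathcal U$ with the following property. For all large $K$, the iterates in the environment $x\mapsto\nu(x/\sqrt K)$ trace $\varphi$ within $3\eta$ in $K$ steps.*

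The geometric ingredient is classical. Twist is the failure of the Frobenius integrability condition, familiar from thermodynamics (Carathéodory, 1909) and demand theory (Samuelson, 1950). Our proof adapts the approximation of curves by transverse curves in contact topology (Geiges, 2008), and adds a change of time. The main task in the next two sections is to compute the fields and prove that they are twisted.

## 4 EXACT CENTRAL-MOMENT MINIMIZATION

For $\alpha=2$, objective (1) differs from the second moment by a constant. Theorem 5.2 of MMR then shows that $U$ never decreases. No other order has a guarantee of this kind.

**Theorem 4.1.** *Let $d=1$ and $\alpha\in(1,\infty)\setminus\{2\}$. For every continuous $\varphi:[0,1]\to[0,1]$, every $\eta>0$ and all large $K$, there is a scalar environment in which the central-moment update traces $\varphi$ within $\eta$ in $K$ steps. This holds for every choice of global minimizers of (1).*

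Up to a positive factor, the local utility of $y=h(R)$ is
$$v_\mu(y)=\alpha\,y\,|y-\mu|^{\alpha-1}\operatorname{sign}(y-\mu)-|y-\mu|^\alpha .\tag{3}$$
It is increasing in $y$, so each step prefers higher returns. For $\alpha=2$ it equals $y^2-\mu^2$, and $\mu$ only contributes a constant. For other orders its shape changes with $\mu$, and the environment exploits this change.

## 5 SAMPLE-BASED OPTIMIZATION

We now show that a finite batch twists the surrogate objective too, including at $\alpha=2$.

### 5.1 HIGH-DIMENSIONAL LIMIT

Define $w:\mathbb R\to(0,\infty)$ by $w(t)+\log w(t)=t$. Thus $w(t)$ is the Lambert function at $e^t$, and $w'=w/(1+w)$.

**Theorem 5.1.** *Fix a scalar environment. Let $n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$, $\lambda_n\to\lambda\in[0,\infty)$ and $\theta^{(1)}\to\bar\theta$. Let $(z,Y)$ have the law of $(Z^{(1)},Y)$ at $\bar\theta$, and let $G\sim\mathcal N(0,1)$ be independent of it. Put*
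$$W=w\big(c+\log Y-pz+\sqrt\tau\,G\big),\qquad \kappa=\frac{\mathbb E[W]+(2a+1)\lambda e^{c+p^2+\tau}}{a}.$$
*If $(p,c,\tau)$, with $\tau>0$, solves*
$$\kappa+\mathbb E\Big[\frac W{1+W}\Big]=\gamma,\qquad \mathbb E[W^2]=\gamma\tau,\qquad \mathbb E[Wz]=p\kappa,\tag{4}$$
*then the PO²PE step satisfies $\Delta^{(1)}\to p/a$ in probability.*

Systems of this type are known from high-dimensional regression (El Karoui et al., 2013; Sur & Candès, 2019). We derive (4) with the convex Gaussian min-max theorem (Thrampoulidis et al., 2014).

The weight $Y$ is replaced by $W$, a noisy and strictly concave function of it. Intuitively, the minimizer uses the irrelevant coordinates to fit the samples with high returns, which then pull less on the relevant coordinate. The distortion depends on the law of the return through $(c,\tau)$.

### 5.2 ARBITRARY LEARNING CURVES

The following is our main result.

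**Theorem 5.2.** *Let $\alpha\in(1,\infty)$, $\gamma\in(0,\infty)$ and $\lambda\in[0,\infty)$. For every continuous $\varphi:[0,1]\to[0,1]$, every $\eta>0$ and all large $K$, there is a scalar environment with the following property. If $n,d\to\infty$ with $d/n\to\gamma$ and $\lambda_n\to\lambda$, then the PO²PE update traces $\varphi$ within $\eta$ in $K$ steps with probability tending to one.*

Since $\gamma$ can be arbitrarily small, no fixed number of episodes per parameter is enough, whatever $h$ is. The penalty does not help either. The case $\lambda=0$ covers every fixed confidence level $\delta$, and $\lambda>0$ covers $\log(1/\delta)$ proportional to $d$. The environment and $K$ are fixed before $n$ grows, and the limiting learning curve is deterministic, so the failure is a systematic bias.

### 5.3 CRITICAL BATCH SIZE

The next result describes both sides of the linear regime.

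**Proposition 5.3.** *The PO²PE update, with any $\lambda_n\ge0$, satisfies the following.*

*(i) In every environment, and for all $\theta$, $n$ and $d$,*
$$\mathbb E\big[(U(\theta)-U(\theta+\Delta))_+\big]\le\bar Y\,\frac{2d+4\log n+16}{n}.$$

*(ii) In a fixed scalar environment, if $n\to\infty$ and $n/d\to0$, then $\Delta^{(1)}\to0$ in probability, uniformly in $\theta$.*

Over a fixed number of iterations, PO²PE is therefore asymptotically monotone in $U$ when $n\gg d$. It can follow any curve when $n\asymp d$, and it stalls in scalar environments when $n\ll d$.

The threshold $d$ is not forced by sampling alone, because RWR improves the same objective with much smaller batches.

**Proposition 5.4.** *For the RWR update, let $\mathcal L(n,d)$ be the supremum of $\mathbb E[(U(\theta)-U(\theta+\Delta))_+]$ over all environments and all $\theta$.*

*(i) If $n/\sqrt d\to\infty$, then $\mathcal L(n,d)\to0$. Moreover, $U(\theta+\Delta)-U(\theta+\nabla\log U(\theta))\to0$ in probability, uniformly over instances with $U(\theta)$ bounded away from zero.*

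*(ii) If $d\to\infty$ and $n=O(\sqrt d)$, then $\liminf\mathcal L(n,d)>0$.*

## 6 DISCUSSION AND CONCLUSIONS

The link between accurate evaluation and policy improvement has two sharp boundaries. Among central moments of order $\alpha>1$, it holds only for the variance. In the sample-based setting, the critical batch size is $\sqrt d$ for RWR and $d$ for every $\alpha>1$. At the other orders, and at the linear batch size, every continuous learning curve can be approximated.

These are worst-case results. Our environments have stochastic returns and depend on the hyperparameters, and we do not quantify how large $K$ must be. We assume a fixed covariance, a fixed $h$, one inner iteration and exact minimization of (2). The results therefore do not contradict the low-dimensional experiments of MMR. Whether early stopping or further inner iterations change the threshold remains open.

## A PROOFS AND DERIVATIONS

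### A.1 PROOFS OF SECTION 3

**Proof of Theorem 3.2.** Call a piecewise smooth curve $\beta$ in $\mathcal U$ *ascending* if $\langle u_\beta,\beta'\rangle$ is bounded below by a positive constant.

*Step 1: small ascending loops.* Fix $\nu$, take $\xi,\zeta$ as in Definition 3.1, and put $B(p,q)=\langle D_pu_\nu,q\rangle$. After possibly exchanging $\xi$ and $\zeta$, we have $b=\frac12(B(\xi,\zeta)-B(\zeta,\xi))>0$. Choose a zero-sum vector $e$ with $\langle u_\nu,e\rangle=1$, and set
$$p(t)=(\cos t-1)\,\xi+(\sin t)\,\zeta,\qquad z(t)=\int_0^t\big(b-B(p,p')\big).$$
The mean of $B(p,p')$ over $[0,2\pi]$ is $b$, so $z(2\pi)=0$. Hence $\ell=\nu+rp+r^2ze$ is a loop based at $\nu$. Since $\langle u_\nu,p'\rangle=0$,
$$\langle u_\ell,\ell'\rangle=r^2\big(z'+B(p,p')\big)+O(r^3)=br^2+O(r^3).$$
So the loop is ascending for all small $r>0$.

*Step 2: approximation.* For $\nu_0,\nu_1$ near $\nu$, adding $(1-\frac t{2\pi})(\nu_0-\nu)+\frac t{2\pi}(\nu_1-\nu)$ to $\ell$ is a $C^1$-small perturbation. Thus, given $\rho>0$, each $\nu$ has a neighborhood in which any ordered pair of points is joined by an ascending arc in $\mathcal U$ of diameter below $\rho$.

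Let $\bar\beta$ be a continuous periodic curve in $\mathcal U$. By compactness, divide one period into intervals whose images have diameter below $\rho$ and lie in such neighborhoods. Replace each piece by an ascending arc with the same endpoints. This gives a periodic ascending curve $\tilde\beta$ within $2\rho$ of $\bar\beta$.

Now let $\beta$ be the convolution of $\tilde\beta$ with a smooth probability kernel of width $\rho'$. Then $\beta'(t)$ is an average of $\tilde\beta'(s)$ over $|s-t|\le\rho'$, and $u_{\beta(t)}-u_{\tilde\beta(s)}=O(\rho')$ on that range. So $\beta$ is ascending for small $\rho'$. Therefore $\bar\beta$ is a uniform limit of smooth periodic ascending curves.

*Step 3: timing.* Extend $\varphi$ to an even 2-periodic function, and let $q(t)$ be $\varphi(t)$ clipped to $[\eta,1-\eta]$. The mean return of $\nu^{q(t)}$ is within $2\eta$ of $\varphi(t)$. By Step 2, choose a smooth periodic ascending $\beta$ whose mean return is within $5\eta/2$ of $\varphi$. Define
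$$S(t)=\int_0^t\sqrt{\langle u_\beta,\beta'\rangle},\qquad \nu=\beta\circ S^{-1}.$$
Then $\nu$ is smooth and periodic, and $\langle u_{\nu(s)},\nu'(s)\rangle=S'(t)$ at $s=S(t)$.

Take $\varepsilon=K^{-1/2}$ and $t_k=S^{-1}(\varepsilon\theta_k)$. Definition 3.1 gives
$$S(t_{k+1})=S(t_k)+\varepsilon^2S'(t_k)+O(\varepsilon^3),\qquad\text{so}\qquad t_{k+1}=t_k+K^{-1}+O(K^{-3/2}).$$
Hence $t_k=k/K+O(K^{-1/2})$ for $k\le K$. The law of the return at $\theta_k$ is $\mathbb E[\nu(\varepsilon\theta_k+\varepsilon Z)]=\beta(k/K)+O(K^{-1/2})$, which proves the claim. ∎

### A.2 PROOFS OF SECTION 4

**Proof of Theorem 4.1.** It suffices to verify the hypotheses of Theorem 3.2 for every $\eta\in(0,1/4)$. Write $y=h(r)$ and $\mu(\nu)=\langle y,\nu\rangle$. The function (3) is continuous, and $v_\mu'(y)=\alpha a\,y|y-\mu|^{\alpha-2}$ for $y\neq\mu$.

*Step 1: linear independence.* For $\mu>0$, the analytic functions $1,y,v_\mu,\partial_\mu v_\mu$ are linearly independent on $(\mu,\infty)$. Indeed, suppose that $Av_\mu+B\partial_\mu v_\mu=Cy+D$. Differentiating in $y$ and putting $t=y-\mu$ gives
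$$\alpha a\,(t+\mu)\big(At-(\alpha-2)B\big)=C\,t^{3-\alpha}\qquad(t>0).$$
If $C\ne0$, the polynomial on the left is a non-zero monomial. This is impossible, because it vanishes at $-\mu$. So $C=0$. Since $\alpha\ne2$, it follows that $A=B=D=0$.

*Step 2: choice of returns.* Let $h_+=\sup_{r<1}h(r)$. For every choice of $\mathcal R_+$ and every $q\in[\eta,1-\eta]$,
$$\mu(\nu^q)\in I_0=\big[(1-\eta)h(\eta)+\eta h(1-\eta),\ \eta h(\eta)+(1-\eta)h_+\big]\subset(h(\eta),h_+).$$
Choose $r_*\in(1-\eta,1)$ with $h(r_*)>\max I_0$. Lemma A.1 gives a finite $\mathcal R_+\subset[r_*,1)$ such that the four functions are independent on $h(\mathcal R_+)$ for all $\mu\in I_0$. By continuity, this persists on an open interval $I\supset I_0$ disjoint from $h(\mathcal R)$. Let $\mathcal U$ consist of the fully supported laws with $\mu(\nu)\in I$.

*Step 3: twist.* By independence, there is a $\xi$ that annihilates $1$ and $v_\mu$ and has $\langle y,\xi\rangle=1$. There is also a $\zeta$ that annihilates $1,y,v_\mu$ and has $\langle\partial_\mu v_\mu,\zeta\rangle=1$. Then $D_\zeta v_{\mu(\nu)}=0$ and $\langle D_\xi v_{\mu(\nu)},\zeta\rangle=1$. So the field
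$$u_\nu=v_\mu/H(\nu),\qquad H(\nu)=\langle yv_\mu',\nu\rangle>0,\qquad \mu=\mu(\nu),$$
is twisted.

*Step 4: minimizers are small.* Consider an environment $\nu(\varepsilon x)$ and put $s=\varepsilon\theta$. All estimates below are uniform in $s$. Minkowski's inequality gives
$$M(\Delta)^{1/\alpha}\ge h(\eta)e^{a\Delta^2/2}-h(1),\qquad\text{while}\qquad M(0)^{1/\alpha}\le h(1).$$
So minimizers exist and lie in a fixed compact interval.

On that interval $M=M_s+O(\varepsilon)$, where $M_s$ is objective (1) for the constant environment $\nu(s)$. The map $L\mapsto L|y/L-\mu|^\alpha$ has derivative $-v_\mu(y/L)$, so it is strictly convex. Jensen's inequality gives $M_s(\Delta)>M_s(0)$ for $\Delta\ne0$. By compactness, all minimizers of $M$ tend to zero with $\varepsilon$.

*Step 5: expansion.* With $\chi(t)=e^tv_\mu(ye^{-t})$,
$$M'(\Delta)=-\mathbb E_\theta\big[\chi(\Delta Z-\Delta^2/2)\,(Z-\Delta)\big].$$
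The mean $\mu=\mu(\nu(s))+O(\varepsilon)$ stays away from the finitely many values of $y$. So $\chi$ is smooth near zero, and it grows at most exponentially. Hence, for all real $t$,
$$\chi(t)=v_\mu(y)+t\big(v_\mu(y)-yv_\mu'(y)\big)+O(t^2e^{C|t|}).$$
For bounded $f$, we have $\mathbb E_\theta[f(y)Z]=\varepsilon\langle f,\nu'(s)\rangle+O(\varepsilon^2)$. Both $\mathbb E_\theta[f(y)]$ and $\mathbb E_\theta[f(y)Z^2]$ equal $\langle f,\nu(s)\rangle+O(\varepsilon)$. Substituting,
$$M'(\Delta)=H(\nu(s))\,\Delta-\varepsilon\langle v_{\mu(\nu(s))},\nu'(s)\rangle+O(\varepsilon^2+\Delta^2).$$
At a minimizer, $M'=0$ and $\Delta=o(1)$. This first gives $\Delta=O(\varepsilon)$, and then shows that $u$ drives the update. ∎

### A.3 PROOFS OF SECTION 5

**Proof of Theorem 5.1.** Write $Z_l=(z_l,\xi_l)$, $\sigma=\sqrt\tau$ and $b=\mathbb E[W]$. The environment is scalar, so the Gaussian matrix $\Xi$ with rows $\xi_l$ is independent of $(z_l,Y_l)_l$.

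*Step 1: reduction to two variables.* For $q\in\mathbb R$ and $s\ge0$, define
$$\Lambda_n(q,s)=\min_{|v|\le s}\log\frac1n\sum_lY_le^{-qz_l-v\cdot\xi_l},$$
$$F_n(q,s)=\frac{q^2+s^2}{2a}+\log\big(e^{\Lambda_n(q,s)}+\lambda_ne^{q^2+s^2}\big).$$
Both functions are convex. With $a\Delta=(q,v)$, the logarithm of (2) is
$$\frac{q^2+|v|^2}{2a}+\log\Big(\frac1n\sum_lY_le^{-qz_l-v\cdot\xi_l}+\lambda_ne^{q^2+|v|^2}\Big).$$
Every value of $F_n$ is at least the minimum of this expression. If $(q,v)$ attains that minimum, then $F_n(q,|v|)$ equals it. So it suffices to show that the minimizer of $F_n$ tends to $(p,\sigma)$.

*Step 2: the auxiliary problem.* Let $\langle\cdot,\cdot\rangle_n$ be the Euclidean inner product divided by $n$, with norm $\|\cdot\|_n$. Let $\Omega=\{\omega\ge0:\langle\omega,1\rangle_n=1\}$. The Gibbs formula states that
$$\log\tfrac1n\textstyle\sum_le^{t_l}=\max_{\omega\in\Omega}\langle\omega,t-\log\omega\rangle_n .$$
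It puts $\Lambda_n(q,s)$ in the form of Lemma A.3, conditionally on $(z_l,Y_l)_l$. In the auxiliary problem, the best direction for $v$ is $-g'$, whatever $\omega$ is. The auxiliary value is therefore
$$\phi_n(q,s)=\min_{0\le r\le s}\ \max_{\omega\in\Omega}\ \Big\{\langle\omega,\log Y-qz+rg-\log\omega\rangle_n-r\sqrt{\gamma_n}\,\|\omega\|_n\Big\},$$
where $\gamma_n=|g'|^2/n\to\gamma$ in probability.

Put $W_l=w(c+\log Y_l-pz_l+\sigma g_l)$, so that
$$\log Y_l-pz_l+\sigma g_l=W_l+\log W_l-c.\tag{5}$$
We have $W_l\le C(1+|z_l|+|g_l|)$, and the law of $(z_l,Y_l)$ converges in total variation. So the empirical averages below converge by Chebyshev's inequality.

*Step 3: lower bound.* Take $\omega=W/\langle W,1\rangle_n$. Use (5), the last two equations of (4), and Stein's identity $\mathbb E[WG]=\sigma\,\mathbb E[W/(1+W)]$. Uniformly in $r\in[0,s]$, the expression in braces tends to
$$\log b-c+\frac1b\Big(\gamma\sigma^2-(q-p)p\kappa+(r-\sigma)\sigma\,\mathbb E\Big[\frac W{1+W}\Big]-r\gamma\sigma\Big).$$
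By the first equation of (4), this equals
$$\Lambda(q,r):=\log b-c-\frac\kappa b\big(p(q-p)+\sigma(r-\sigma)\big).$$
The function $\Lambda$ decreases in $r$. Hence $\phi_n(q,s)\ge\Lambda(q,s)-o_P(1)$.

*Step 4: upper bound.* At $(q,s)=(p,\sigma)$, take $r=\sigma$ and put $t_n=\sigma\sqrt{\gamma_n}/\|W\|_n$. Then $t_n\to1$ in probability by (4). Cauchy–Schwarz gives $\sigma\sqrt{\gamma_n}\|\omega\|_n\ge t_n\langle\omega,W\rangle_n$. By the Gibbs formula and (5),
$$\phi_n(p,\sigma)\le\log\frac1n\sum_lW_le^{(1-t_n)W_l}-c=\Lambda(p,\sigma)+o_P(1).$$
The last equality follows by comparing with the averages of $W_le^{\pm\rho W_l}$ and letting $\rho\downarrow0$. Lemma A.3 transfers both bounds from $\phi_n$ to $\Lambda_n$.

*Step 5: the minimizer.* Define $F$ like $F_n$, with $\Lambda,\lambda$ in place of $\Lambda_n,\lambda_n$. It is strongly convex. With $\Pi=\lambda e^{p^2+\tau}$, the definition of $\kappa$ gives
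$$\nabla F(p,\sigma)=\Big(\frac1a+\frac{2\Pi-\kappa e^{-c}}{be^{-c}+\Pi}\Big)(p,\sigma)=0.$$
We have shown that $F_n\ge F-o_P(1)$ at each point, and that $F_n(p,\sigma)\to F(p,\sigma)$.

Taking $v=0$ bounds $F_n$ above by a constant near $(p,\sigma)$, with probability tending to one. A convex function bounded above on a ball and below at its center is Lipschitz on the half ball, with a constant determined by those bounds. A finite net therefore makes the lower bound uniform on any small circle around $(p,\sigma)$. On that circle, $F_n>F_n(p,\sigma)$ with probability tending to one. By convexity, the minimizer lies inside it. ∎

**Proof of Theorem 5.2.** Fix $\eta\in(0,1/4)$ and write $y=h(r)^\alpha$. For a law $\nu$ of returns in $[\eta,1]$, let $(c_\nu,\tau_\nu)$ and the Jacobian $\mathbf J$ be given by Lemma A.2. Define
$$Tf(y)=\mathbb E\big[f(c+\log y+\sqrt\tau G)\big],\qquad u_\nu=\frac{Tw}{a\gamma}\quad\text{at }(c,\tau)=(c_\nu,\tau_\nu).$$

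*Step 1: choice of returns.* The functions
$$1,\qquad w,\qquad w^2,\qquad w'=\frac w{1+w},\qquad w''=\frac w{(1+w)^3}$$
are linearly independent rational functions of $w$, as their poles at $w=-1$ show.

The operator $T$ is injective on continuous functions of polynomial growth. Indeed, $Tf=0$ makes the two-sided Laplace transform of $f(t)e^{-t^2/2\tau}$ vanish. So the five images under $T$ are independent analytic functions on $(0,\infty)$.

The pairs $(c_\nu,\tau_\nu)$ lie in a compact set that does not depend on the support of $\nu$. Lemma A.1 therefore gives a finite $\mathcal R_+\subset(1-\eta,1)$ on which the five images are independent for all these pairs. Let $\mathcal U$ be the set of all fully supported laws on $\{\eta\}\cup\mathcal R_+$.

*Step 2: twist.* Choose $\zeta$ that annihilates $1,Tw,Tw',T(w^2)$ and has $\langle Tw'',\zeta\rangle=1$. Choose $\xi$ that annihilates $1,Tw,Tw'$ and has $\langle T(w^2),\xi\rangle=1$. Differentiating the equations of Lemma A.2 gives
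$$D_\zeta(c,\tau)=0,\qquad \mathbf J\,D_\xi(c,\tau)^\top=(0,-1)^\top .$$
Since $\mathbf J_{11}>0$, we must have $D_\xi\tau\ne0$. Also $\partial_cTw=Tw'$ and $\partial_\tau Tw=\frac12Tw''$. Therefore
$$\langle D_\zeta u_\nu,\xi\rangle=0,\qquad \langle D_\xi u_\nu,\zeta\rangle=\frac{D_\xi\tau}{2a\gamma}\ne0,$$
and $u$ is twisted.

*Step 3: the limiting step.* In an environment $\nu(\varepsilon x^{(1)})$, the law of the return given $z$ is $\nu(s+\varepsilon z)$, where $s=\varepsilon\bar\theta$. So (4) is smooth in $(p,c,\tau,s,\varepsilon)$ for $\tau>0$. At $\varepsilon=0$ it has the solution $(0,c_{\nu(s)},\tau_{\nu(s)})$. At this point, $E_3=\mathbb E[Wz]-p\kappa$ satisfies
$$\partial_cE_3=\partial_\tau E_3=0,\qquad \partial_pE_3=-\mathbb E[w']-\kappa=-\gamma,\qquad \partial_\varepsilon E_3=\langle Tw,\nu'(s)\rangle .$$
The full Jacobian is block triangular, and it is invertible by Lemma A.2. The implicit function theorem applies uniformly in $s$, by periodicity. For small $\varepsilon$ it yields a solution of (4) with
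$$p/a=\varepsilon\langle u_{\nu(s)},\nu'(s)\rangle+O(\varepsilon^2).$$
Thus $u$ drives the deterministic rule $\bar\theta\mapsto\bar\theta+p/a$. By Theorem 3.2, its iterates $\bar\theta_k$ trace $\varphi$ within $3\eta$ in a suitable environment, for all large $K$.

*Step 4: the random iterates.* Fix that environment and $K$. The law of the step depends on $\theta$ only through $\theta^{(1)}$. Theorem 5.1 holds along every deterministic sequence $\theta^{(1)}\to\bar\theta_k$, and each batch is fresh. Conditioning on the past and using induction gives $\theta_k^{(1)}\to\bar\theta_k$ in probability for all $k\le K$. Since $J$ is continuous, PO²PE traces $\varphi$ within $4\eta$ with probability tending to one. As $\eta$ was arbitrary, the theorem follows. ∎

**Proof of Proposition 5.3.** Let $A=\frac1n\sum_lY_le^{-a\Delta\cdot Z_l}$. When $A>0$, stationarity of (2) reads
$$\varrho\,\Delta=\sum_l\pi_lZ_l,\qquad \pi_l=\frac{Y_le^{-a\Delta\cdot Z_l}}{nA},\qquad \varrho=1+\frac{(2a+1)\lambda_ne^{a^2|\Delta|^2}}{A}\ge1.\tag{6}$$

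(i) Write $U=U(\theta)$ and $g=\mathbb E_\theta[YZ]$, with empirical versions $\hat U$ and $\hat g$. The loss never exceeds $U$, so we may assume $U\ge\bar Y/n$. The inequality $L-1\ge\log L$ gives, for every $\Delta$,
$$U(\theta+\Delta)-U\ge\Delta\cdot g-U|\Delta|^2/2.\tag{7}$$
Tilting the weights $Y_l$ by $e^{-a\Delta\cdot Z_l}$ lowers the weighted mean of $\Delta\cdot Z_l$. So (6) gives $\hat U|\Delta|^2\le\Delta\cdot\hat g$. On the event $\hat U\ge3U/4$, the right side of (7) is therefore at least
$$U|\Delta|^2/4-|\Delta|\,|\hat g-g|\ge-|\hat g-g|^2/U .$$
By Chebyshev's inequality, the complementary event has probability at most $16\bar Y/(nU)$. It contributes at most $16\bar Y/n$ to the expected loss.

Finally, $\mathbb E|\hat g-g|^2\le\bar Y\,\mathbb E[Y|Z|^2]/n$. Jensen's inequality for the density $Y/U$ gives
$$\frac{\mathbb E[Y|Z|^2]}U\le4\log\frac{\bar Y\,\mathbb E[e^{|Z|^2/4}]}U\le4\log n+2d .$$

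(ii) Let $\Gamma$ be the Gram matrix of the $Z_l$. When $n/d\to0$, we have $\|\Gamma/d-I\|=o_P(1)$ (Vershynin, 2018, Theorem 4.6.1). Put $\rho=\pi-\mathbf 1/n$.

By (6), $\log\pi_l=\log Y_l-\frac a\varrho(\Gamma\pi)_l+\text{const}$. Also $\sum_l\rho_l\log\pi_l\ge0$, and $\log Y$ is bounded. Hence $\rho^\top\Gamma\pi\le C\varrho$.

We have $\rho^\top\pi=|\rho|^2$ and $|\pi|^2=|\rho|^2+1/n$. It follows that $n|\rho|^2\le o_P(1)+2C\varrho n/d$ with probability tending to one. Since $\varrho\ge1$,
$$|\Delta^{(1)}|\le\varrho^{-1}\Big(\Big|\tfrac1n\textstyle\sum_lz_l\Big|+\sqrt n\,|\rho|\,\|z\|_n\Big)=o_P(1).\qquad∎$$

**Proof of Proposition 5.4.** (i) Keep the notation of the previous proof and normalize $\bar Y=1$. The loss is at most $U$, so it suffices to work uniformly over $U\ge\eta$, for each $\eta>0$. The exact step $m=g/U=\nabla\log U(\theta)$ does not decrease $U$, by (7). So only the second assertion needs proof.

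The function $U(\cdot)$ is 1-Lipschitz, and
$$|\Delta-\hat g/U|=O_P\big((1+\sqrt{d/n})\,n^{-1/2}\big)=o_P(1).$$
We may thus replace $\Delta$ by $m+S$, where $S=(\hat g-g)/U$. Since $|Y\,t\cdot Z|\le|t\cdot Z|$, this vector is sub-Gaussian: $\mathbb E[e^{t\cdot S}]\le e^{v|t|^2/2}$ with $v=C/(n\eta^2)$ and $C$ absolute.

Let $f(x)=\mathbb E[Y\mid\text{policy }\theta+m+x]-U(\theta+m)$. Then $|f|\le1$ and $\mathbb E[f(Z)]=0$. For independent standard Gaussian vectors $Z,Z'$,
$$\mathbb E\big[(U(\theta+m+S)-U(\theta+m))^2\big]=\mathbb E[f(S+Z)f(S+Z')]\le\sqrt{\chi^2}.$$
Here $\chi^2$ is the chi-square divergence of $(S+Z,S+Z')$ from $(Z,Z')$. Let $S'$ be an independent copy of $S$. The standard Gaussian mixture calculation (Ingster & Suslina, 2003) gives
$$1+\chi^2=\mathbb E[e^{2S\cdot S'}]\le\mathbb E[e^{2v|S|^2}]=\mathbb E[e^{2\sqrt v\,S\cdot Z}]\le\mathbb E[e^{2v^2|Z|^2}]=(1-4v^2)^{-d/2}.$$
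This tends to one, because $dv^2\to0$.

(ii) Let $n\le C\sqrt d$ and $\theta=0$. Let the return be $1$ if $|x|^2\le d$, and $1/2$ otherwise. The step is a convex combination of the $Z_l$. The Gram matrix estimate therefore gives $|\Delta|^2\ge(1-o_P(1))d/n$, which exceeds $\sqrt d/(2C)$ with probability tending to one.

The probability that $|\Delta+Z|^2\le d$ decreases in $|\Delta|$. By the central limit theorem, it tends to $1/2$ at $\Delta=0$. At $|\Delta|^2=\sqrt d/(2C)$ it tends to $\mathbb P(G\le-1/(2\sqrt2\,C))<1/2$. ∎

### A.4 TECHNICAL LEMMAS

**Lemma A.1.** *For $\rho$ in a compact set, let $f_1^\rho,\dots,f_j^\rho$ be linearly independent analytic functions on an open interval $I$, with values continuous in $\rho$. If $E\subset I$ has an accumulation point in $I$, then there is a finite $E_0\subset E$ on which the functions are independent for every $\rho$.*

*Proof.* For each $\rho$, the identity theorem gives independence on $E$, and hence on some $j$ points of $E$. The corresponding determinant stays non-zero near $\rho$. Take a finite subcover and the union of its points. ∎

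The lemma applies to the images of intervals under $h$ and $h^\alpha$ used above. These images are infinite, bounded, and bounded away from the endpoints of $I$, even if $h$ is discontinuous.

**Lemma A.2.** *Let $Y\in[y_-,y_+]\subset(0,\infty)$ and let $G\sim\mathcal N(0,1)$ be independent of $Y$. Put $W=w(c+\log Y+\sqrt\tau G)$, $\Pi=(2a+1)\lambda e^{c+\tau}$ and $\kappa=(\mathbb E[W]+\Pi)/a$. The equations*
$$E_1:=\kappa+\mathbb E[w']-\gamma=0,\qquad E_2:=\mathbb E[W^2]-\gamma\tau=0$$
*have a unique solution $(c,\tau)$. It lies in a compact subset of $\mathbb R\times(0,\infty)$ that depends only on $y_\pm,a,\gamma,\lambda$. At the solution, $\mathbf J=\partial(E_1,E_2)/\partial(c,\tau)$ satisfies $\mathbf J_{11}>0$ and $\det\mathbf J<0$. In particular, on a fixed finite support, the solution is smooth in the law of $Y$.*

*Proof.* Derivatives of $w$ are evaluated at the argument of $W$. Put $b=\mathbb E[W]$, $b_j=\mathbb E[w^{(j)}]$ and $m=\mathbb E[ww']$. The identity $ww'=w-w'$ gives $m=b-b_1>0$. Also $b_1,b_2>0$.

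*Existence.* For each $\tau\ge0$, the function $E_1$ increases strictly in $c$ from $-\gamma$ to $\infty$. Let $c(\tau)$ be its zero. Along this curve, $E_2>0$ at $\tau=0$.

On the curve we also have $b\le a\gamma$ and $b_1\le b\le a(\gamma-b_1)$, so $b_1\le a\gamma/(1+a)$. The Gaussian Poincaré inequality and $0<w'<1$ give $\operatorname{Var}(W)\le\tau b_1+\log^2(y_+/y_-)$. Hence
$$E_2\le a^2\gamma^2+\log^2(y_+/y_-)-\frac{\gamma\tau}{1+a}.$$
So a solution exists, and $\tau$ is bounded above uniformly. The equation $E_1=0$ then bounds $|c|$, and $\tau=\mathbb E[W^2]/\gamma$ bounds $\tau$ away from zero.

*The Jacobian.* Using $\partial_\tau\mathbb E[f]=\frac12\mathbb E[f'']$ and $\gamma=\kappa+b_1$, at a solution
$$\mathbf J=\begin{pmatrix}\frac{b_1+\Pi}a+b_2&\ \frac{b_2/2+\Pi}a+\frac{b_3}2\\[2pt] 2m&-(\kappa+b_2)\end{pmatrix}.$$
Drop positive terms and use $(b_1+\Pi)/a\ge\kappa b_1/b$. This gives
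$$-\det\mathbf J\ge\frac{b_1}b\kappa^2+\kappa b_2+b_2^2+mb_3.\tag{8}$$

Only $b_3$ can be negative. To bound it, put $X=\sqrt\tau G-W$ and $x=b_2-m/\tau$. Gaussian integration by parts and $E_2=0$ give
$$\mathbb E[w'G]=\sqrt\tau\, b_2,\qquad \mathbb E[w'G^2]=b_1+\tau b_3,$$
$$\mathbb E[ww'G]=\sqrt\tau\,(b_1-b_2),\qquad \mathbb E[w^2w']=\gamma\tau-m.$$
Consequently,
$$\mathbb E[w'X]=\tau x,\qquad \mathbb E[w'X^2]=\tau^2b_3+2\tau b_2+\tau\kappa-m .$$
The Cauchy–Schwarz inequality $\mathbb E[w'X]^2\le b_1\mathbb E[w'X^2]$ now yields
$$b_3\ge\frac{x^2}{b_1}-\frac{2b_2+\kappa}\tau+\frac m{\tau^2}.$$
Substituting in (8) and using $1+m/b_1=b/b_1$,
$$-\det\mathbf J\ge\frac{b_1}b\kappa^2+\kappa x+\frac b{b_1}x^2>0 .$$
The last inequality holds because $\kappa>0$ and the quadratic form has discriminant $-3$.

*Uniqueness.* At each zero of $\tau\mapsto E_2(c(\tau),\tau)$, its derivative is $\det\mathbf J/\mathbf J_{11}<0$. So there is only one zero. Smoothness follows from the implicit function theorem. ∎

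**Lemma A.3** (Thrampoulidis et al., 2014, Theorem II.1 and Equations 16 and 21). *Let $\mathcal V,\Omega$ be compact convex sets, and let $\psi(v,\omega)$ be continuous, convex in $v$ and concave in $\omega$. Let $\Xi,g,g'$ have independent standard Gaussian entries. Put*
$$\Phi=\min_{v\in\mathcal V}\max_{\omega\in\Omega}\{\omega^\top\Xi v+\psi(v,\omega)\},\qquad \phi=\min_{v\in\mathcal V}\max_{\omega\in\Omega}\{|v|\,g\cdot\omega+|\omega|\,g'\cdot v+\psi(v,\omega)\}.$$
*Then, for all $t\in\mathbb R$, we have $\mathbb P(\Phi<t)\le2\,\mathbb P(\phi\le t)$ and $\mathbb P(\Phi>t)\le2\,\mathbb P(\phi\ge t)$.*
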